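# A Sharp Lower Bound for the Area of Step-function Confidence Bands for a Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Frey (2008) showed how to find the narrowest of the nonrandomized distribution-free confidence bands whose bounds are functions of the empirical distribution function. We determine how much this optimization can gain when narrowness is measured by area, that is, with equal weights. For every sample size and every coverage probability of at least 90%, each band in this class has area greater than $\pi/4$ times that of the Kolmogorov-Smirnov band with the same coverage probability. The same inequality holds at all coverage probabilities once the sample size exceeds an absolute constant, which we do not compute. The constant $\pi/4$ cannot be increased in either statement. At the 95% level, the large-sample saving in area is less than 15%.

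KEY WORDS: Ballot theorem; Brunn-Minkowski Inequality; Dvoretzky-Kiefer-Wolfowitz Inequality; Kolmogorov-Smirnov; Rearrangement

## 1 Introduction

Let $F_n$ be the empirical distribution function (EDF) of $n$ independent observations from a continuous distribution function $F$. The standard confidence band for $F$ is the Kolmogorov-Smirnov band $F_n\pm c$, truncated to $[0,1]$, where $c$ is a quantile of

$$D_n=\sup_x|F_n(x)-F(x)|.$$

The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), states that $P(D_n>c)\le 2e^{-2nc^2}$ for all $n$ and $c>0$. It therefore gives a width that is sufficient for any desired coverage probability.

The variance of $F_n(x)$ is small in the tails, and many authors have used this fact to build bands of other shapes. Owen (1995) inverted the likelihood ratio test of Berk and Jones (1979), and Dümbgen and Wellner (2023) refined that band so that it is narrower in the center. Phadia (1974) studied best invariant bands, and Xu, Ding and Zhao (2009) sought bands of reduced average width. Kendall, Marin and Robert (2007) constructed bands of approximately minimal area for Brownian motion.

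The closest earlier work is that of Frey (2008). He minimized a weighted sum of widths over all bands whose bounds are fixed functions of the EDF, characterized the minimizers by using the Brunn-Minkowski Inequality, and gave an algorithm for finding them. His characterization does not say how small the minimum is. The only explicit lower bound for it that we know of comes from requiring coverage at each point separately. For large $n$, that bound is about 57% of the Kolmogorov-Smirnov area at the 95% level, and the percentage tends to 0 with the coverage probability.

In this paper, we find the best constant in this comparison for Frey's class of bands with equal weights. We prove that the optimal area exceeds $\pi/4$ times the Kolmogorov-Smirnov area in two settings: for every $n$ when the coverage probability is at least 0.9, and for every coverage probability when $n$ exceeds an absolute constant. In these settings, optimization saves less than 21.5% of the area. The number $\pi/4$ is the ratio of the area of an ellipse to that of its circumscribed rectangle, and large deviation theory suggests it as the limiting ratio at extreme levels. The work lies in showing that it remains a lower bound at ordinary levels and in small samples.

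Section 2 sets notation. In Section 3, we derive a necessary condition for coverage by examining a band only at the points where $F_n-F$ is extreme. In Section 4, we use this condition to obtain the result for every sample size. In Section 5, we use two symmetrization arguments to obtain the result for every coverage probability. In Section 6, we show that $\pi/4$ is sharp and give a stronger large-sample bound at the 95% level. Section 7 contains our conclusions.

## 2 The Class of Bands and the Area Criterion

Let $a=(a_0,\dots,a_n)$ and $b=(b_0,\dots,b_n)$ be fixed vectors with entries in $[0,1]$, with $a_0=0$ and $b_n=1$. The band $CB(a,b)$ asserts that $a_j\le F(x)\le b_j$ whenever $F_n(x)=j/n$. Its coverage probability is

$$H(a,b)=P\big(a_k\le U_{(k)}\le b_{k-1},\ k=1,\dots,n\big),$$

where $U_{(1)},\dots,U_{(n)}$ are standard uniform order statistics. Our criterion is

$$S(a,b)=\sum_{j=0}^n(b_j-a_j)=1+\sum_{k=1}^n(b_{k-1}-a_k).\tag{1}$$

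When $F$ is standard uniform, $S(a,b)/(n+1)$ is the expected area enclosed over $[0,1]$.

As in Frey (2008), $\alpha\in(0,1)$ denotes the coverage probability. Let $S_n(\alpha)$ be the minimum of (1) subject to $H(a,b)\ge\alpha$. This is the value attained by Frey's uniform-weight optimal band. Let $S_n^{KS}(\alpha)$ be the value for the Kolmogorov-Smirnov band with coverage probability $\alpha$, and set

$$R_n(\alpha)=S_n(\alpha)/S_n^{KS}(\alpha)\le1 .$$

If $c\le 1$ is the $\alpha$ quantile of $D_n$, then the trapezoidal rule for the concave function $\min\{c,s\}$ gives

$$S_n^{KS}(\alpha)=2\sum_{j=0}^n\min\{c,j/n\}\le(2n+1)c-nc^2.\tag{2}$$

The right side increases from 0 to $n+1$ on $[0,1]$. Let $B$ be a Brownian bridge, and let $k_\alpha$ be the $\alpha$ quantile of $\sup|B|$, with $k_0=0$. By Kolmogorov's limit theorem,

$$S_n^{KS}(\alpha_n)/\sqrt n\to2k_\alpha\quad\text{whenever }\alpha_n\to\alpha\in[0,1).\tag{3}$$

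We write $s_j=j/n$ and $\sigma(s)=\sqrt{s(1-s)}$, so that $\int_0^12\sigma=\pi/4$. We also write

$$K(s,y)=s\log\frac sy+(1-s)\log\frac{1-s}{1-y},\qquad\text{so that}\qquad\frac{\partial K}{\partial y}=\frac{y-s}{y(1-y)}.$$

## 3 A Necessary Condition for Coverage

A band that covers $F$ must do so at the random point where $F-F_n$ is largest. The location and size of this maximum were studied by Birnbaum and Pyke (1958), and we need a simple lower bound for their joint density.

We use two facts about crossing a line. The first is the ballot theorem of Daniels (1945): the order statistics of $m\ge1$ standard uniform variables satisfy $V_{(l)}\ge\theta l/m$ for all $l$ with probability $1-\theta$, where $0\le\theta\le1$. The second is the following lemma, which is proved by the familiar device of a change of measure.

**Lemma 1.** *Let $\lambda>1$, and let $V_{(1)},\dots,V_{(m)}$ be the order statistics of $m$ independent uniform variables on $[0,(m+1)/\lambda]$. Then $P(V_{(l)}\le l\text{ for all }l)\ge1-\lambda^{-2}$.*

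**Proof of Lemma 1.** Set $M=m+1$, and let $P_\theta$ refer to $m$ uniform points on $[0,M\theta]$. Let $E_l$ be the event that $l$ is the first index with $V_{(l)}>l$, and set $x=l/M$. Only indices with $x<1/\lambda$ need to be considered.

On $E_l$, exactly $l-1$ points lie in $[0,l]$, and the other $M-l$ points are required only to exceed $l$. Thus $P_\theta(E_l)=C_l\,\theta^{-m}(\theta-x)^{M(1-x)}$ for $\theta>x$, where $C_l$ is free of $\theta$. Since $\lambda^k-\lambda^{-k}\ge2k\log\lambda$,

$$\log\frac{\lambda-x}{\lambda^{-1}-x}=2\log\lambda+\sum_{k\ge1}\frac{\lambda^k-\lambda^{-k}}{k}x^k\ge\frac{2\log\lambda}{1-x}.$$

Hence $P_{1/\lambda}(E_l)\le\lambda^{2m-2M}P_\lambda(E_l)=\lambda^{-2}P_\lambda(E_l)$. Summing over the disjoint events $E_l$ proves the lemma. $\square$

For $j=0,\dots,n-1$, define $g_j(y)=0$ for $y\le s_j$ and

$$g_j(y)=n\binom njy^j(1-y)^{n-j}\Big(1-\frac{s_j}y\Big)\Big(\frac{1-s_j}{1-y}-\frac{1-y}{1-s_j}\Big),\qquad s_j<y<1.\tag{4}$$

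The next theorem gives a necessary condition in which each bound appears in a separate term.

**Theorem 1.** *For every $n\ge1$ and $\alpha\in(0,1)$, a band with $H(a,b)\ge\alpha$ satisfies*

$$\sum_{j=0}^{n-1}\Big(\int_{b_j}^1g_j+\int_{1-a_{n-j}}^1g_j\Big)\le2(1-\sqrt\alpha).$$

**Proof of Theorem 1.** Let $\delta_+$ be the probability that some upper bound is violated, and define $\delta_-$ likewise for the lower bounds. Satisfying all upper bounds is a decreasing event in the independent uniform observations, while satisfying all lower bounds is an increasing event. Such events are negatively correlated (Harris 1960). Thus $\alpha\le(1-\delta_+)(1-\delta_-)$, which implies $\delta_++\delta_-\le2(1-\sqrt\alpha)$.

Let $J$ be the almost surely unique index that maximizes $U_{(j+1)}-s_j$ over $j=0,\dots,n-1$. Then

$$\delta_+\ge\sum_jP(J=j,\ U_{(j+1)}>b_j).$$

Fix $y>s_j$, and set $\lambda=(1-s_j)/(1-y)$. The density of $U_{(j+1)}$ at $y$ is $n\lambda\binom njy^j(1-y)^{n-j}$. Given $U_{(j+1)}=y$, the event $J=j$ is the intersection of the independent events

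$$\{y-U_{(j+1-l)}\ge l/n,\ 1\le l\le j\}\quad\text{and}\quad\{U_{(j+1+l)}-y\le l/n,\ 1\le l\le n-j-1\}.$$

The first has probability $1-s_j/y$ by the ballot theorem. The second has probability at least $1-\lambda^{-2}$ by Lemma 1. Multiplying gives $\delta_+\ge\sum_j\int_{b_j}^1g_j$. Reflecting the sample about $1/2$ gives the corresponding bound for $\delta_-$. $\square$

We now bound $g_j$ in terms of the pointwise likelihood ratio alone.

**Lemma 2.** *Let $n\ge2$, $0\le j\le n-1$, $s_j<y<1$, and $u=nK(s_j,y)$. Then $g_j(y)\ge2.32\,ue^{-u}/\sqrt n$.*

**Proof of Lemma 2.** For $j=0$, we have $g_0(y)=2ne^{-u}\sinh(u/n)\ge2ue^{-u}$, which suffices. For $j\ge1$, write $s=s_j$ and $\sigma=\sigma(s)$. The standard inequality $\binom njs^j(1-s)^{n-j}\ge(8n\sigma^2)^{-1/2}$ (MacWilliams and Sloane 1977, Chapter 10) gives

$$g_j(y)\ge\frac{\sqrt n\,e^{-u}}{\sqrt8\,\sigma}\,\psi(y),$$

where $\psi(y)$ is the product of the last two factors in (4). Since $6.58/\sqrt8>2.32$, it suffices to show that $\psi(y)\ge6.58\,\sigma K(s,y)$.

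Both sides vanish at $y=s$, so we compare derivatives. With $t=(1-y)/(1-s)\in(0,1)$,

$$\frac{\psi'(y)}{\partial K/\partial y}=\frac{s(1+t)}{1-t+st}+t+\frac1t\equiv G(s,t).$$

For fixed $t$, the function $G$ is increasing and concave in $s$, and $G(0,t)\ge2$. The tangent line bounds $1/(4-3t)\ge3t/4$ and $1/(2-t)\ge3/8+9t/16$ give

$$G(\tfrac14,t)\ge\frac{11t}4+\frac1t-\frac13\ge\sqrt{11}-\frac13>2.98,$$

$$G(\tfrac12,t)\ge\frac{43t}{16}+\frac1t+\frac18\ge\frac{\sqrt{43}}2+\frac18>3.4 .$$

By concavity and the arithmetic-geometric mean inequality,

$$G(s,t)\ge\begin{cases}2(1-s)+5.92s\ge6.88\,\sigma,&0\le s\le1/4,\\ 2.56(1-s)+4.24s\ge6.58\,\sigma,&1/4\le s\le1/2,\\ 3.4\ge6.8\,\sigma,&1/2\le s\le1.\end{cases}$$

This proves the lemma. $\square$

## 4 Results for Every Sample Size

Lemma 2 lets us compare an arbitrary band with bands of the type used by Owen (1995), so we first study the areas of those bands. Let $\ell(s,\kappa)$ be the length of the interval $\{y:K(s,y)\le\kappa\}$, and set $\Lambda_n(\kappa)=\sum_{j=0}^n\ell(s_j,\kappa)$.

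**Lemma 3.** *For $\kappa>0$, we have $\ell(0,\kappa)=\ell(1,\kappa)=1-e^{-\kappa}$,*

$$\ell(s,\kappa)\ge2\sigma(s)\sqrt{1-e^{-2\kappa}},\qquad\text{and}\qquad\Lambda_n'(\kappa)\ge n+1-\Lambda_n(\kappa).$$

**Proof of Lemma 3.** The values at $s=0$ and $s=1$ are immediate, and they satisfy $\partial\ell/\partial\kappa=1-\ell$. For $0<s<1$, let the endpoints of the interval be $y_1=s-d_1$ and $y_2=s+d_2$. Implicit differentiation gives

$$\frac{\partial\ell}{\partial\kappa}=\frac{y_1(1-y_1)}{d_1}+\frac{y_2(1-y_2)}{d_2}=\sigma^2\Big(\frac1{d_1}+\frac1{d_2}\Big)-\ell .$$

Since $1/d_1+1/d_2\ge4/\ell$, we have $\partial(\ell^2)/\partial\kappa\ge8\sigma^2-2\ell^2$. Integrating from $\kappa=0$ gives the first inequality. Since $d_1\le s$ and $d_2\le1-s$, we also have $\partial\ell/\partial\kappa\ge1-\ell$. Summing gives the second. $\square$

Define

$$Q_n(z)=\Big(\sqrt n+\frac1{2\sqrt n}\Big)z-\frac{z^2}4,$$

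which is the right side of (2) at $c=z/(2\sqrt n)$. Set $\zeta_0=\sqrt{2\log20}=2.4477\ldots$. Set $\epsilon_n=0.38$ for $n=3,4,5$ and $\epsilon_n=0.36$ for $n\ge6$.

**Lemma 4.** *For $n\ge3$ and $z\ge\zeta_0$,*

$$\frac4\pi\Lambda_n\Big(\frac{z^2}{2n}\Big)\ge Q_n(z)+\epsilon_n .$$

**Proof of Lemma 4.** Put $v=z/\sqrt n$ and $\Delta(v)=\frac4\pi\Lambda_n(v^2/2)-(n+\frac12)v+nv^2/4$. We must show that $\Delta(v)\ge\epsilon_n$. By Lemma 3,

$$\Lambda_n(v^2/2)\ge2(1-e^{-v^2/2})+\Theta_n\sqrt{1-e^{-v^2}},\qquad\Theta_n=\sum_{j=1}^{n-1}2\sigma(s_j).\tag{5}$$

*Step 1: $n\le5$ and $z=\zeta_0$.* Here $e^{-v^2/2}=20^{-1/n}$, and the following values show that $\Delta>0.38$.

| $n$ | $\Theta_n$ | $4/\pi$ times the bound (5) | $Q_n(\zeta_0)$ |
|---|---|---|---|
| 3 | $4\sqrt2/3$ | $>3.840$ | $<3.449$ |
| 4 | $1+\sqrt3$ | $>4.407$ | $<4.010$ |
| 5 | $(8+4\sqrt6)/5$ | $>4.934$ | $<4.523$ |

*Step 2: $n\ge6$ and $\zeta_0/\sqrt n\le v\le1$.* This range is nonempty since $\zeta_0^2<6$. By concavity and the bound $\sigma(s)\le\sqrt s$,

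$$\Theta_n\ge n\int_{1/(2n)}^{1-1/(2n)}2\sigma\ge\frac{\pi n}4-\frac{2\sqrt2}{3\sqrt n}.$$

Thus $\frac4\pi\Theta_n\ge n-0.491v$. For $v\le1$, we also have

$$1-e^{-v^2/2}\ge\frac{v^2}2-\frac{v^4}8+\frac{7v^6}{384},\qquad\sqrt{1-e^{-v^2}}\ge v-\frac{v^3}4+\frac{v^5}{24}.$$

Both bounds follow from the alternating exponential series. For the second, put $x=v^2$. The sixth-degree Taylor polynomial of $1-e^{-x}$ exceeds the square of the right side by $x^3(1-x)/48+x^5(1/120-1/576-x/720)\ge0$.

After we substitute these bounds in (5), the terms of $\Delta$ that contain $n$ total $nv^2(1/4-v/4+v^3/24)$. The factor in parentheses is positive, $nv^2\ge5.99$, and $8/\pi\ge2.546$. Hence

$$\Delta(v)\ge1.4975-1.9975v+0.782v^2+0.2495v^3-0.1955v^4+0.0259v^6 .$$

Since $v^2-v^3\le4/27$, the derivative of this polynomial on $[0,1]$ is at most $-1.9975+1.564+0.111+0.156<0$. Its value at $v=1$ is $0.3619$, so $\Delta(v)>0.36$.

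*Step 3: larger $v$.* Write $v=1+x$. The remaining range has $x\ge0$ if $n\ge6$ and $x\ge0.09$ if $n\le5$. By Lemma 3,

$$\Delta'(v)\ge v\Big(\frac4\pi(n+1)-\Big(n+\frac12\Big)v+\frac{nv^2}4-\Delta(v)\Big)-n-\frac12+\frac{nv}2 .$$

At any point where $\Delta(v)\le0.38$, the bound $4/\pi\ge1.273$ gives

$$\begin{aligned}\Delta'(v)&\ge n(0.023+0.523x-0.25x^2+0.25x^3)-(0.107+0.107x+0.5x^2)\\&\ge0.023(n-3)-0.038+x(1.462-1.25x+0.75x^2)\\&\ge0.023(n-3)-0.038+0.94x>0 .\end{aligned}$$

By Steps 1 and 2, $\Delta$ begins the remaining range above $\epsilon_n$. It therefore cannot decrease to $\epsilon_n$. $\square$

We can now prove a converse to the inequality of Dvoretzky, Kiefer, Wolfowitz and Massart.

**Theorem 2.** *Let $n\ge1$ and $0.9\le\alpha<1$. Set $L=\log\frac2{1-\alpha}$ and $c=\min\{1,\sqrt{L/(2n)}\}$. Every band $CB(a,b)$ with $H(a,b)\ge\alpha$ satisfies*

$$S(a,b)>\frac\pi4\big((2n+1)c-nc^2\big)\ge\frac\pi4S_n^{KS}(\alpha).$$

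*In particular, $R_n(\alpha)>\pi/4$.*

**Proof of Theorem 2.** The second inequality follows from (2) and Massart's inequality, so we prove the first. If $n=1$, then (1) gives $S\ge1.9>2\cdot\pi/4$. If $n=2$, an interval of length $d$ contains a given order statistic with probability at most $1-(1-d)^2$. Thus $S\ge3-2\sqrt{0.1}>3\cdot\pi/4$.

Now let $n\ge3$. If $L>2n$, we may lower $\alpha$ until $L=2n$ without changing $c$. We may therefore assume that $\zeta=\sqrt{2L}$ satisfies $\zeta_0\le\zeta\le2\sqrt n$, and we must show that $\frac4\pi S>Q_n(\zeta)$.

We first keep the bounds away from the EDF. For $j<n$, a Binomial$(n,b_j)$ variable is at most $j$ with probability $P(U_{(j+1)}>b_j)\le0.1$. For a Binomial$(n,s_j)$ variable, this probability is at least $1/2$, since an integer binomial mean is a median (Kaas and Buhrman 1980). Hence $b_j>s_j$, and Pinsker's inequality gives

$$nK(s_j,b_j)\ge2(0.4)^2=0.32 .\tag{6}$$

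Define $T(u)=1$ for $u\le L$ and $T(u)=ue^{-u}/(Le^{-L})$ for $u>L$. Set $\eta=2.32\,Le^{-L}/\sqrt n$. The function $ue^{-u}$ is unimodal, and $0.32e^{-0.32}>0.15>Le^{-L}$. Thus (6) and Lemma 2 give $g_j(y)\ge\eta\,T(nK(s_j,y))$ for $b_j\le y<1$. Since $T\le1$,

$$b_j-s_j+\frac1\eta\int_{b_j}^1g_j\ge\int_{s_j}^1T(nK(s_j,y))\,dy.\tag{7}$$

Let $Z\ge\zeta$ be a random variable with $P(Z^2/2>u)=T(u)$. We add the inequalities (7) and their reflections for the lower bounds. Theorem 1 and Fubini's theorem then give

$$S+\frac{2(1-\sqrt\alpha)}\eta\ge E\,\Lambda_n\Big(\frac{Z^2}{2n}\Big).\tag{8}$$

Write $\nu=\sqrt n$. Since $1-\alpha=2e^{-L}$,

$$\frac4\pi\cdot\frac{2(1-\sqrt\alpha)}\eta=\frac{32\,\nu}{2.32\,\pi(1+\sqrt\alpha)\,\zeta^2}\le\frac{2.254\,\nu}{\zeta^2}.$$

Direct integration and the Mills ratio bound $\int_\zeta^\infty e^{-z^2/2}dz\ge\zeta e^{-\zeta^2/2}/(1+\zeta^2)$ give

$$EZ\ge\zeta+\frac1\zeta+\frac1{\zeta(1+\zeta^2)},\qquad EZ^2=\zeta^2+2+\frac4{\zeta^2}.\tag{9}$$

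Applying Lemma 4 in (8), we obtain

$$\zeta^2\Big(\frac4\pi S-Q_n(\zeta)\Big)\ge\Big(\nu+\frac1{2\nu}\Big)\Big(\zeta+\frac\zeta{1+\zeta^2}\Big)-2.254\,\nu-1-\Big(\frac12-\epsilon_n\Big)\zeta^2 .$$

The derivative of the right side in $\zeta$ is at least $7\nu/8-0.28\zeta$, which is positive for $\zeta\le2\nu$. At $\zeta=\zeta_0$, the right side is at least

$$\big(0.543\,\nu+1.398/\nu-1\big)-6\big(\tfrac12-\epsilon_n\big).$$

The first term increases with $n$ for $n\ge3$. It exceeds $0.74$ at $n=3$ and $0.90$ at $n=6$. The subtracted term is $0.72$ for $n\le5$ and $0.84$ for $n\ge6$. The difference is therefore positive. $\square$

## 5 Results for Every Coverage Probability

At low levels, examining a band at two points loses too much. We treat levels bounded away from 0 through the Brownian bridge, and we treat levels tending to 0 directly.

For an integrable $f\ge0$ on $(0,1)$, define

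$$\mathcal H(f)=P(|B|\le f\text{ almost everywhere}),\qquad I(\alpha)=\inf\Big\{\int_0^1f:\mathcal H(f)\ge\alpha\Big\}.$$

Gaussian measures are log-concave (Borell 1974), so $\log\mathcal H$ is concave. This gives the following substitute for compactness.

**Lemma 5.** *Suppose that $\int f_i$ is bounded and $\liminf\mathcal H(f_i)\ge\alpha>0$. Then there is an $f$ with $\mathcal H(f)\ge\alpha$ such that $\int f\omega\le\limsup\int f_i\omega$ for every bounded measurable $\omega\ge0$.*

**Proof of Lemma 5.** Discard the terms with $\mathcal H(f_i)=0$. By the theorem of Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose running averages $\bar f_m$ converge almost everywhere to an integrable $f$. Log-concavity gives $\liminf\mathcal H(\bar f_m)\ge\alpha$. A path bounded by infinitely many $\bar f_m$ is bounded by $f$, so $\mathcal H(f)\ge\alpha$. Fatou's lemma gives the rest. $\square$

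We next use two-point rearrangement, a standard method of symmetrization (see Brock and Solynin 2000). We combine it with the continuous four functions theorem of Karlin and Rinott (1980). That theorem states that if nonnegative measurable functions on $[0,\infty)^m$ satisfy $p_1(\xi)p_2(\xi')\le p_3(\xi\wedge\xi')p_4(\xi\vee\xi')$ for all $\xi,\xi'$, then $\int p_1\int p_2\le\int p_3\int p_4$.

**Lemma 6.** *Fix $t_0\in(0,1/2)$. Neither of the following operations decreases $\mathcal H(f)$.*

*(a) Pair each $t\in(0,t_0)$ with $t'=2t_0-t$. Place the smaller of the two values of $f$ at $t$ and the larger at $t'$.*

*(b) Pair each $t\in(0,t_0)$ with the point $t'$ given by $\operatorname{logit}t'=2\operatorname{logit}t_0-\operatorname{logit}t$. Place the larger of the two values of $f/\sigma$ at $t$ and the smaller at $t'$.*

**Proof of Lemma 6.** We first reduce to finitely many times. Let $\mathcal T$ consist of an iid uniform sequence together with the partners of its points. Consider the countably many sets $\{t\in(r_1,r_2):f(t)<q\}$ with $r_1,r_2,q$ rational. Almost surely, $\mathcal T$ meets exactly those that have positive measure. A continuous path is then bounded by $f$ almost everywhere if and only if it is bounded by $f$ on $\mathcal T$. The same holds for the rearranged function. It thus suffices to treat finite sets of times that are closed under the pairing. Let $t_1>\dots>t_m$ be the times below $t_0$.

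For (a), summing over signs shows that the joint density of $|B|$ at finitely many times is proportional to a product of kernels

$$e^{-(x^2+y^2)/(2d)}\cosh(xy/d),$$

one for each time gap $d$, with values 0 at times 0 and 1. The logarithm of each kernel has a nonnegative mixed partial derivative on $[0,\infty)^2$.

Condition on $|B(t_0)|$, on $|B(2t_0)|=y$, and on the values of $|B|$ at later times. The vectors $(|B(t_i)|)$ and $(|B(t_i')|)$ are then independent. Their time gaps agree, so their densities are proportional to $p(\cdot,0)$ and $p(\cdot,y)$ for the same product $p$ of kernels. The sign of the mixed derivatives gives

$$p(\xi,0)\,p(\xi',y)\le p(\xi\wedge\xi',0)\,p(\xi\vee\xi',y).$$

Also, $\xi_i\le f(t_i)$ and $\xi_i'\le f(t_i')$ imply $\xi_i\wedge\xi_i'\le f(t_i)\wedge f(t_i')$ and $\xi_i\vee\xi_i'\le f(t_i)\vee f(t_i')$. We multiply the four densities by the corresponding indicators and apply the four functions theorem. It shows that the conditional probability does not decrease, which proves (a).

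For (b), the process $B/\sigma$ is a stationary Ornstein-Uhlenbeck process in logit time, and hence is reversible. Given $|B(t_0)|$, the values of $|B|/\sigma$ at $(t_i)$ and at $(t_i')$ are independent with a common density $p$. This density is a product of functions of one variable and factors $\cosh(\gamma_i\xi_i\xi_{i+1})$ with $\gamma_i>0$. Thus $p(\xi)p(\xi')\le p(\xi\wedge\xi')p(\xi\vee\xi')$, and the same argument applies. Because the two densities are equal, the larger bounds may be placed on either side. $\square$

The two rearrangements trap an optimal boundary between an ellipse and its circumscribed rectangle.

**Theorem 3.** *For each $\alpha\in(0,1)$, the infimum $I(\alpha)$ is attained by a function $f$ that satisfies $2h\sigma\le f\le h$ almost everywhere for some constant $h$. Consequently, $I(\alpha)>\frac\pi4k_\alpha$. If $\alpha_n\to\alpha$, then*

$$\liminf_{n\to\infty}R_n(\alpha_n)\ge I(\alpha)/k_\alpha>\pi/4 .$$

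**Proof of Theorem 3.** Lemma 5 shows that minimizers exist. It also shows that some minimizer $f$ has the smallest value of $\int f(t)(t-\frac12)^2dt$ among all minimizers. In both pairings of Lemma 6, $t'$ is closer to $1/2$ than $t$ is.

Operation (a) preserves $\int f$. It strictly decreases $\int f(t)(t-\frac12)^2dt$ unless it leaves $f$ unchanged almost everywhere. Since $\int f\,dt=\int(f/\sigma)\,\sigma^3\,d(\operatorname{logit}t)$, operation (b) strictly decreases $\int f$ unless it leaves $f$ unchanged almost everywhere. Thus neither operation changes $f$, for any $t_0$. The same is true of $f(1-t)$. By Fubini's theorem,

$$\frac{\sigma(t)}{\sigma(t')}f(t')\le f(t)\le f(t')\quad\text{for almost all }(t,t')\text{ with }\sigma(t)<\sigma(t').$$

Let $t'\to1/2$ along points for which this holds for almost all such $t$. The values $f(t')$ are bounded by the left inequality, so a subsequence has a limit $h$. This gives $2h\sigma\le f\le h$ almost everywhere.

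Since $f\le h$, we have $h\ge k_\alpha$. Since $f\ge2h\sigma$, we have $\int f\ge\pi h/4$. Equality would force $f=2h\sigma$, and then $\mathcal H(f)=0$ by the law of the iterated logarithm. Hence $I(\alpha)>\pi k_\alpha/4$.

Finally, take optimal bands at the levels $\alpha_n$, and set $f_n(t)=\sqrt n\,(b_{k-1}-a_k)/2$ with $k=\lceil nt\rceil$. The process $\sqrt n(U_{(\lceil nt\rceil)}-t)$ converges weakly to $B$. It can therefore be coupled with $B$ so that their uniform distance exceeds $\tau_n$ with probability at most $\tau_n$, where $\tau_n\to0$. For a nonrandom centering function $m_n$, the convex set $A=\{x\in C[0,1]:|x-m_n|\le f_n+\tau_n\text{ a.e.}\}$ then satisfies $P(B\in A)\ge\alpha_n-\tau_n$.

The set $-A$ has the same probability. Applying log-concavity to $\frac12A+\frac12(-A)$, as in Anderson (1955), gives $\mathcal H(f_n+\tau_n)\ge\alpha_n-\tau_n$. Since $\int f_n=(S_n(\alpha_n)-1)/(2\sqrt n)$, Lemma 5, applied along subsequences, gives $\liminf S_n(\alpha_n)/\sqrt n\ge2I(\alpha)$. The result follows from (3). $\square$

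For levels tending to 0, we adapt the averaging argument that Frey (2008) used to produce symmetric bands. He averaged a band with its reflection, and we average over cyclic shifts.

Let $n\ge2$, and read indices modulo $n$. Let $C$ be the set of $x\in\mathbb R^n$ such that $x_{k+1}-x_k\ge-1$ for all $k$. Its section $C^0=\{x\in C:x_0=0\}$ is a simplex of $(n-1)$-dimensional volume $n^n/n!$. A uniform point of $C^0$ has coordinates $x_k=nV_{(k)}-k$, where the $V_{(k)}$ are the order statistics of $n-1$ standard uniform variables.

Let $\rho_n(t)$ be the probability that such a point has $\max x-\min x\le t$. Up to location and scale, this is the distribution function of the statistic of Kuiper (1960). The Brunn-Minkowski Inequality states that $\mathrm{vol}^{1/d}$ is concave under Minkowski combinations of nonempty compact convex sets in $\mathbb R^d$. It implies that $\log\rho_n$ is concave.

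**Lemma 7.** *Let $n\ge2$, $0<\theta<1$, and $r>0$. For every band with positive coverage probability,*

$$H(a,b)\le(1+n\theta^n)\,\rho_n\Big(\frac{S(a,b)-1}\theta\Big).\tag{10}$$

*Moreover,*

$$P(2nD_n\le r+1)\ge\frac1{r+1}\int_0^r\rho_n(t)\,dt.\tag{11}$$

**Proof of Lemma 7.** Consider a box for $(V_{(1)},\dots,V_{(n-1)})$ that has positive probability and side lengths totaling $t$. It corresponds to a convex set $A=\{x\in C^0:\underline x_k\le x_k\le\bar x_k\}$, where $\underline x_0=\bar x_0=0$ and $\sum_k(\bar x_k-\underline x_k)=nt$.

The linear maps $(T_ix)_k=x_{k+i}-x_i$ carry $C^0$ onto itself, so they preserve volume. By the Brunn-Minkowski Inequality, the subset $\frac1n\sum_{i=1}^nT_iA$ of $C^0$ has at least the volume of $A$. Each of its points satisfies

$$x_k-x_l\le\frac1n\sum_i(\bar x_{k+i}-\underline x_{l+i})=t .$$

The box therefore has probability at most $\rho_n(t)$. Conditioning on $U_{(n)}=u$ now gives

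$$H(a,b)\le\int_0^1nu^{n-1}\rho_n\big((S-1)/u\big)\,du .$$

For $u<\theta$, contraction toward $0\in C^0$ shows that $\rho_n(t/u)\le(\theta/u)^{n-1}\rho_n(t/\theta)$. For $u\ge\theta$, we have $\rho_n(t/u)\le\rho_n(t/\theta)$. These bounds give (10).

For (11), put $x_k=nU_{(k)}-k+\frac12$. The event $2nD_n\le r+1$ then says that $x\in[-r/2,r/2]^n$. Let $C_r=C\cap[-r/2,r/2]^n$, and define

$$W(y)=\mathrm{vol}\{x\in C_r:x_n-\tfrac12\le y\le x_1+\tfrac12\}.$$

The probability in (11) equals $n!\,W(0)/n^n$. The function $W$ is log-concave by the Brunn-Minkowski Inequality, and the symmetry $x_k\mapsto-x_{n+1-k}$ shows that it is even. It vanishes for $|y|>(r+1)/2$. Hence

$$(r+1)W(0)\ge\int W=\int_{C_r}(1+x_1-x_n)\,dx=\mathrm{vol}(C_r),$$

where the last step uses cyclic symmetry. Integrating along the direction $(1,\dots,1)$ gives

$$\mathrm{vol}(C_r)=\int_{C^0}(r-\max x+\min x)_+\,dx=\frac{n^n}{n!}\int_0^r\rho_n(t)\,dt .$$

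This proves (11). $\square$

It follows that the Kolmogorov-Smirnov band is asymptotically optimal at low levels.

**Theorem 4.** *If $n\to\infty$ and $\alpha_n\to0$ at any rate, then $R_n(\alpha_n)\to1$.*

**Proof of Theorem 4.** Fix $\epsilon>0$. Write $S=S_n(\alpha_n)\ge1$, and set $t=(1+\epsilon)\max\{S-1,\epsilon\}$. By (3), $t=o(\sqrt n)$. By (10) with $\theta=1/(1+\epsilon)$, we have $\alpha_n\le2\rho_n(t)$ for large $n$.

The increments of a uniform point of $C^0$ are distributed as $n$ independent centered standard exponential variables, conditioned to have sum 0. The density of the first $\lfloor n/2\rfloor$ increments relative to their unconditioned law is a ratio of two gamma densities. By Stirling's formula, this ratio is bounded by an absolute constant.

Divide these increments into blocks of length $m=\lceil t^2\rceil$. Under the unconditioned law, the block sums are independent. By the central limit theorem, each exceeds $\sqrt m\ge t$ with a probability that is bounded away from 0 uniformly in $m$. A single such block makes $\max x-\min x>t$. Thus $\log\rho_n(t)\le-\gamma n/t^2$ for large $n$, where $\gamma>0$ depends only on $\epsilon$.

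By weak convergence, $\rho_n(\sqrt n)$ is bounded away from 0. Concavity of $\log\rho_n$ now gives

$$\log\frac{\rho_n((1+\epsilon)t)}{\rho_n(t)}\ge\frac{\epsilon t}{\sqrt n}\log\frac{\rho_n(\sqrt n)}{\rho_n(t)}\ge\frac{\epsilon\gamma\sqrt n}t-o(1)\to\infty .$$

Take $r=(1+2\epsilon)t$ in (11). Since $t\ge\epsilon$, we have for large $n$ that

$$P(2nD_n\le r+1)\ge\frac{\epsilon t}{r+1}\,\rho_n((1+\epsilon)t)\ge2\rho_n(t)\ge\alpha_n .$$

By (2), $S_n^{KS}(\alpha_n)\le(1+\frac1{2n})(r+1)\le(1+\frac1{2n})(1+2\epsilon)^3S$. Since $\epsilon$ is arbitrary and $R_n\le1$, the theorem follows. $\square$

Combining the three ranges of levels gives a statement that is uniform in $\alpha$.

**Theorem 5.** *There is an absolute constant $n_0$ such that $R_n(\alpha)>\pi/4$ for all $n\ge n_0$ and all $\alpha\in(0,1)$.*

**Proof of Theorem 5.** Otherwise, $R_n(\alpha_n)\le\pi/4$ along a sequence with $n\to\infty$. By Theorem 2, $\alpha_n<0.9$, so a subsequence of levels converges to some $\alpha\in[0,0.9]$. This contradicts Theorem 3 if $\alpha>0$ and Theorem 4 if $\alpha=0$. $\square$

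## 6 Area Comparisons

Nearly elliptical bands show that the constant in Theorems 2 and 5 cannot be increased.

**Theorem 6.** *We have*

$$\lim_{\alpha\to1}\limsup_{n\to\infty}R_n(\alpha)=\frac\pi4\qquad\text{and}\qquad\lim_{n\to\infty}\inf_{0<\alpha<1}R_n(\alpha)=\frac\pi4 .$$

**Proof of Theorem 6.** Fix $\epsilon>0$, and set $Y=\sup_t|B(t)|/(\sigma(t)+\epsilon)$. The variables $B(t)/(\sigma(t)+\epsilon)$ have variance at most 1. The Gaussian concentration inequality (Borell 1975) therefore gives $P(Y\ge EY+x)\le e^{-x^2/2}$ for $x>0$.

Let $L=\log\frac2{1-\alpha}$ and $z=EY+\sqrt{2L}$. Consider the band with bounds

$$s_j\pm z(\sigma(s_j)+\epsilon)/\sqrt n,$$

truncated to $[0,1]$. By Donsker's theorem, its coverage probability has limit inferior at least $P(Y<z)\ge1-e^{-L}>\alpha$. Its value of $S/\sqrt n$ has limit superior at most $z(\pi/4+2\epsilon)$. By (3),

$$\limsup_{n\to\infty}R_n(\alpha)\le\Big(\frac\pi4+2\epsilon\Big)\frac z{2k_\alpha}.$$

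Since $P(\sup|B|>x)\sim2e^{-2x^2}$ as $x\to\infty$, we have $z/(2k_\alpha)\to1$ as $\alpha\to1$. Letting $\epsilon\to0$ gives the upper bounds in both statements. Theorem 5 gives the lower bounds. $\square$

The value $\pi/4$ is thus approached at extreme levels. At the 95% level used in the examples of Frey (2008), Theorem 1 gives more.

**Corollary 1.** *We have $\liminf_{n\to\infty}R_n(0.95)>0.856$.*

**Proof of Corollary 1.** Fix a small $\epsilon>0$, and write $u=nK(s_j,y)$. By (4) and Stirling's formula,

$$g_j(y)=(1+o(1))\frac{4ue^{-u}}{\sigma(s_j)\sqrt{2\pi n}}\ge(1+o(1))\frac{8ue^{-u}}{\sqrt{2\pi n}},$$

uniformly for $\epsilon\le s_j\le1-\epsilon$, $y>s_j$, and $0.32\le u\le1/\epsilon$.

Define $T$ and $Z$ as in the proof of Theorem 2, but with $9/2$ in place of $L$. For these $j$ and large $n$, (7) holds with $T(u)$ replaced by 0 for $u>1/\epsilon$ and with $\eta=36(1-\epsilon)e^{-9/2}/\sqrt{2\pi n}$. The other indices contribute nonnegative amounts to $S$.

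We sum as in (8), apply the first inequality of Lemma 3, and let $n\to\infty$ and then $\epsilon\to0$. By (9) with $\zeta=3$, $EZ\ge101/30$, so

$$\liminf_{n\to\infty}\frac{S_n(0.95)}{\sqrt n}\ge\frac\pi4\cdot\frac{101}{30}-\frac{2(1-\sqrt{0.95})\sqrt{2\pi}}{36e^{-9/2}}>2.326 .$$

Since $2k_{0.95}\le\sqrt{2\log40}<2.7163$, the result follows from (3). $\square$

## 7 Conclusions

Within the class of bands considered by Frey (2008), minimizing area saves less than the fraction $1-\pi/4$ of the Kolmogorov-Smirnov area whenever $\alpha\ge0.9$ or $n\ge n_0$. No smaller fraction has this property. In large samples, the saving is less than 15% at the 95% level, and it vanishes as the level tends to 0.

We have not computed $n_0$, and we have not proved the inequality for the finitely many smaller sample sizes when $\alpha<0.9$. Randomized bands, and bands that use more of the data than the value of the EDF at each point, lie outside the class that we have studied.

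Some restriction on the weights is unavoidable. If all of the weight is placed on $b_0-a_0$, then $b_0=1-(1-\alpha)^{1/n}$ suffices. This width has order $1/n$, while the corresponding Kolmogorov-Smirnov width has order $n^{-1/2}$. Large gains from optimization are therefore possible when the criterion emphasizes the tails of the distribution.
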